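# On the Complexity of Concept Stability: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We give a short proof of Kuznetsov's theorem that computing stability indices of a formal concept is #P-complete under polynomial-time Turing reductions. The proof covers the integral index and the level index, with the level given in the input. The only result it assumes is the #P-completeness of #SAT. The objects of the context are copies of the literals of a formula, and a single value of either index determines the number of satisfying assignments.*

**Keywords:** formal concepts, stability, counting problems, #P-completeness.

## 1 Introduction

Suppose that several objects share a description. We trust the description more if it survives the loss of some of these objects. The stability indices of Kuznetsov [6] express this trust as a number: the proportion of subsets of objects that still have exactly this description in common. His main complexity result [6, Theorem 4] says that computing the indices is #P-complete. For their approximate computation see [2].

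A set of objects yields the description when each attribute outside the description is missing from at least one object of the set. Computing stability therefore amounts to counting the solutions of a monotone CNF. Once that problem, or its special case of counting vertex covers, is known to be hard, the translation takes a few lines (see [5, Section 5.3] for such a translation in the language of set unions). The real difficulty is to get rid of negations.

The proof in [6] leaves this difficulty to Valiant's theorem on monotone 2-CNF [10], which is obtained through the permanent and several problems on matchings. Three further reductions lead to implicants, to vertex covers, and to subfamilies with a given intersection. The level indices are then treated in a corollary.

Shorter routes from #SAT to restricted formulas have been found since. Bannach, Demaine, Gomez, and Hecher [3] express the number of solutions as a difference of two counts for 2-DNF. The work closest to ours is that of Laakkonen, Meichanetzidis, and van de Wetering [7, Lemma 5 and Theorem 3]. They replace each negation by a gadget of $O(r)$ new variables and clauses, and they show in the ZH-calculus that the number of solutions is preserved modulo $2^r$. Their reduction also preserves clause size, which stability does not require.

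In this paper we reduce #SAT to stability in one step, without a negation gadget or interpolation. We take literals as objects, so that satisfying assignments become the smallest sets yielding the description. A level index counts these sets directly. After every object is repeated the same number of times, their number appears as a digit of the numerator of the integral index, increased by one. Thus one context serves both parts of the theorem.

The ingredients are known, and our contribution is their combination. Adding a clause $x\vee\neg x$ for each variable is the textbook reduction of satisfiability to hitting set. Turning covers into empty intersections is the idea of [6, Lemma 7]. Replacing an element by $t$ copies to give it weight $2^t-1$ is a standard device in counting (see, e.g., [8], [9]). Reading a coefficient off one large value of a polynomial goes back at least to [10], and divisibility is also what removes inconsistent assignments in [7].

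## 2 Main Definitions

### 2.1 Concepts and Stability Indices

We use the notation of [4]. A *context* $K=(G,M,I)$ consists of a finite set $G$ of objects, a finite set $M$ of attributes, and a relation $I\subseteq G\times M$. We say that $g$ *has* $m$ if $gIm$. For $Y\subseteq G$, the set $Y'$ consists of the attributes that all objects of $Y$ have. For $B\subseteq M$, the set $B'$ consists of the objects that have all attributes of $B$. A *concept* is a pair $(A,B)$ with $A'=B$ and $B'=A$. Its *extent* is $A$ and its *intent* is $B$. In particular, $(G,\emptyset)$ is a concept whenever $G'=\emptyset$.

**Definition 1** ([6])**.** Let $C=(A,B)$ be a concept with $n=|A|\ge 3$. Put

$$\gamma_j(C)=|\{Y\subseteq A : |Y|=j,\ Y'=B\}|,\qquad \gamma_\Sigma(C)=\sum_{j=2}^{n-1}\gamma_j(C).$$

The *stability index of level $j$*, for $2\le j\le n$, and the *integral stability index* are

$$J_j(C)=\frac{\gamma_j(C)}{\binom nj},\qquad J_\Sigma(C)=\frac{\gamma_\Sigma(C)}{2^n-n-2}.$$

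### 2.2 Counting Problems

A function is in #P if it counts the accepting paths of a polynomial-time nondeterministic machine. It is *#P-complete* if, in addition, every function in #P can be computed in polynomial time using it as an oracle. The denominators in Definition 1 are computable in polynomial time, so computing an index is equivalent to computing its numerator. As usual, we call an index #P-complete when its numerator is.

We view a clause as a set of literals. The following counting form of the Cook–Levin theorem is the only result that we assume (see [1, Chapter 17]).

**Fact.** *The problem #SAT of counting the satisfying assignments of an arbitrary CNF is #P-complete.*

## 3 An Example

The formula $x_1\vee x_2$ has three satisfying assignments. In Table 1 the objects are the four literals. The attributes are the clause of the formula and one tautological clause for each variable. A cross means that the literal does *not* occur in the clause.

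| | $x_1\vee x_2$ | $x_1\vee\neg x_1$ | $x_2\vee\neg x_2$ |
|---|:-:|:-:|:-:|
| $x_1$ | | | × |
| $\neg x_1$ | × | | × |
| $x_2$ | | × | |
| $\neg x_2$ | × | × | |

Table 1

The smallest sets of objects with no common attribute are $\{x_1,x_2\}$, $\{x_1,\neg x_2\}$, and $\{\neg x_1,x_2\}$. These are the satisfying assignments, so $\gamma_2=3$ for the concept $(G,\emptyset)$. The four triples and the whole set also have no common attribute, and in the total count they are mixed with the pairs.

To separate them, write each row three times. A literal can now be represented by any of the $7$ nonempty sets of its copies. Counting $G$ itself as well, we get

$$\gamma_\Sigma+1=3\cdot 7^2+4\cdot 7^3+7^4=3920.$$

In base $7$ this number is $14300$, and its digit at $7^2$ is the number of satisfying assignments.

## 4 Complexity of Computing Stability Indices

**Theorem 2** ([6, Theorem 4])**.** *Given a context and a concept $C=(A,B)$ of it with $|A|\ge3$, the problem of computing $J_\Sigma(C)$ is #P-complete. So is the problem of computing $J_j(C)$, where the level $j$, $2\le j\le|A|$, is part of the input.*

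**Proof.** Both $\gamma_\Sigma$ and $\gamma_j$ count the subsets of $A$ that pass a polynomial-time test, so they are in #P.

Let $F$ be a CNF in the variables $x_1,\dots,x_k$ with $s$ satisfying assignments. We may assume that $k\ge2$ and that no clause is empty, since otherwise $s$ is found at once. Let $M$ consist of the clauses of $F$ and the clauses $\{x_i,\neg x_i\}$, $1\le i\le k$. Call a set of literals a *cover* if it meets every clause in $M$. A cover contains a literal of each variable. A set with exactly one literal of each variable is a truth assignment, and it is a cover iff it satisfies $F$. Hence

$$\text{every cover has at least $k$ elements, and exactly $s$ covers have $k$ elements.}\tag{1}$$

Let $G$ consist of $t\ge1$ copies of each of the $2k$ literals, and let a copy of $\ell$ have the attribute $c\in M$ iff $\ell\notin c$. For $Y\subseteq G$, let $L(Y)$ be the set of literals that have a copy in $Y$. Then $Y'$ is the set of clauses disjoint from $L(Y)$, so

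$$Y'=\emptyset\iff L(Y)\text{ is a cover.}\tag{2}$$

The set of all literals is a cover, so $C=(G,\emptyset)$ is a concept.

By (1) and (2), a $k$-element set $Y$ with $Y'=\emptyset$ is obtained by choosing one of the $s$ smallest covers and one copy of each of its literals. Therefore

$$\gamma_k(C)=s\,t^k.\tag{3}$$

An arbitrary set $Y$ with $Y'=\emptyset$ is obtained by choosing a cover $S$ and, for each literal of $S$, one of the $q=2^t-1$ nonempty sets of its copies. All such $Y$ have at least $k\ge2$ elements, so $\gamma_\Sigma(C)$ counts all of them except $G$. By (1),

$$\gamma_\Sigma(C)+1=\sum_{S\text{ a cover}}q^{|S|}\equiv s\,q^k \pmod{q^{k+1}}.\tag{4}$$

Now take $t=k+1$. Then $0\le s\le 2^k<q$, and (3) and (4) give

$$s=\frac{\gamma_k(C)}{t^k}\qquad\text{and}\qquad s=\frac{\gamma_\Sigma(C)+1}{q^k}\bmod q.$$

The context has $2k(k+1)$ objects and is built in polynomial time, and all the numbers involved have $O(k^2)$ bits. Thus #SAT reduces to each of the two problems with a single oracle call. $\diamond$

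The proof is complete at this point. We add two observations showing that it depends neither on degenerate contexts nor on a special choice of the level.

**Remark.** The hard instances in [6] have distinct object intents, and the concepts used there as hypotheses have nonempty intents. Both properties can be arranged. Give each object a new attribute that no other object has, and give all objects one more new attribute $m_0$. For $|Y|\ge2$, the set $Y'$ gains $m_0$ and nothing else. Hence $(G,\{m_0\})$ is a concept of the new context with the same indices as $C$, and the object intents are now pairwise incomparable.

If $j$ or $n-j$ is bounded by a constant, then $J_j$ can be computed in polynomial time by listing the $j$-element subsets. Away from these extremes the level may be prescribed in advance.

**Corollary.** *Fix $\varepsilon>0$ and an integer function $j(n)$, computable in time polynomial in $n$, such that $n^\varepsilon\le j(n)\le n-n^\varepsilon$ for all large $n$. Then computing $J_{j(n)}(C)$, where $n$ is the size of the extent of $C$, is #P-complete. In particular, this holds for the middle level $j(n)=\lfloor n/2\rfloor$.*

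**Proof.** Membership in #P is as before. Given $F$, choose $n$ polynomial in $k$ such that $k\le j\le n-k$, where $j=j(n)$. Take the context of Theorem 2 with $t=1$, and add $n-2k$ objects that have all its attributes. Mark $j-k$ of the added objects. For each marked object $g$, add an attribute that every object except $g$ has.

Now $Y'=\emptyset$ iff $Y$ contains a cover and all marked objects. By (1), exactly $s$ such sets have $j$ elements. So the concept with empty intent has an extent of size $n$ and satisfies $\gamma_j=s$. $\diamond$

## 5 Conclusion

We derived the #P-completeness of the integral and level stability indices from that of #SAT by a single reduction. The argument rests on two observations: satisfying assignments are the smallest sets of literals with no common attribute, and repeating the objects turns their number into a digit of the total count. The permanent, the hardness of monotone formulas, and the intermediate problems of the original proof are not needed.
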